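# On sharp certificates for symmetric systems of linear equations at every step of a Krylov method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Odland showed that the final triple of an unnormalized Lanczos process gives either a solution of a symmetric system $Hx+c=0$ or a certificate of incompatibility. We prove a sharp version of this alternative for every step. After $k$ steps, a combination of the triples gives a solution or a certificate for a symmetric matrix within distance $\|H\|\sin(\pi/2k)$ of $H$. For the unperturbed system, the triples give a certified lower bound $R_k$ on the norm of every solution, and a vector of norm at most $R_k$ with residual at most $\|H\|R_k/k$. Both constants are attained, and no deterministic method improves either bound by more than one matrix-vector product.

We also show that a regularized form of the second result holds in finite precision without reorthogonalization, up to an explicit rounding term. The matrix may be indefinite and singular throughout.

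**MSC number:** 65F10

## 1 Introduction

We consider the system
$$Hx+c=0,\tag{1.1}$$
where $H=H^T\in\mathbb R^{n\times n}$ and $c\ne0$. Either (1.1) has a solution, or there is a *certificate of incompatibility*, that is, a vector $z$ with $Hz=0$ and $c^Tz\neq0$.

Forsgren and Odland [7] decide between these cases using Gutknecht's unnormalized Lanczos triples $(q_k,y_k,\delta_k)$, where $q_k=Hy_k+\delta_kc$ [11]. At the first index $r$ with $q_r=0$, the triple gives a solution if $\delta_r\ne0$ and a certificate if $\delta_r=0$. Related termination results for singular systems appear in [3, 15, 16, 17]. However, $r$ may be as large as $n$, and exact termination is rare in the presence of rounding errors. Nearly zero quantities and finite precision are left untreated in [7].

The closest results for $k<r$ concern the relative backward error $\|Hx+c\|/(\|H\|\|x\|)$, whose minimization over a Krylov subspace goes back to Kasenally [12]. Dereziński, Nakatsukasa and Rebrova [6] prove a rate $O(1/k^2)$ for $H\succeq0$. For general symmetric $H$, Dereziński, Mahoney, Meyer and Musco [5, Theorem 2.3] show that $5/\varepsilon$ products suffice for backward error $\varepsilon$, and that $(e^{-1}-o(1))/\varepsilon$ are necessary even with randomization. We determine the exact worst case over the Krylov subspace. It follows that the deterministic complexity is $\pi/(2\varepsilon)+O(1)$.

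For compatible systems, Nemirovsky [18] found the optimal residual bound, of order $\|H\|R/k$, when a solution of norm at most $R$ is assumed to exist. We remove this assumption: either such a residual is reached, or a vector is produced that disproves the assumption.

In finite precision we build on Paige's local error analysis [19] and on Chen's version [2] of Greenbaum's backward error theorem [10]. Paige [20] studies the accuracy that the process eventually makes available. Our result bounds the quality of a computed solution and certificate at a given step, including for incompatible systems.

Section 2 recalls the triples and defines approximate certificates. Section 3 contains the main theorem, and Section 4 gives its counterpart for the unperturbed system. The bounds are shown to be optimal in Section 5, and rounding errors are treated in Section 6. Arithmetic is exact in Sections 2–5.

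### 1.1 Notation

Norms are Euclidean or spectral, $H^\dagger$ is the pseudoinverse, $\mathcal R(H)$ is the range, and $\mathrm i^2=-1$. We write
$$\mathcal K_k=\mathcal K_k(c,H)=\operatorname{span}\{c,Hc,\dots,H^{k-1}c\},$$
and $r$ is the least $k\geq1$ with $\mathcal K_{k+1}=\mathcal K_k$. The expression $\pi/2k$ means $\pi/(2k)$.

## 2 Background

Starting from $(q_0,y_0,\delta_0)=(c,0,1)$, the triples are generated by
$$\begin{aligned}
q_{j+1}&=\theta_j(-Hq_j+\alpha_jq_j+\beta_{j-1}q_{j-1}),\\
y_{j+1}&=\theta_j(-q_j+\alpha_jy_j+\beta_{j-1}y_{j-1}),\\
\delta_{j+1}&=\theta_j(\alpha_j\delta_j+\beta_{j-1}\delta_{j-1}).
\end{aligned}$$
Here $\theta_j\ne0$ is arbitrary, $\alpha_j=q_j^THq_j/\|q_j\|^2$ and $\beta_{j-1}=q_{j-1}^THq_j/\|q_{j-1}\|^2$. Terms with index $-1$ are omitted. Reaching the $k$th triple takes $k$ products with $H$.

**Lemma 2.1** ([7, 11]). *For $j\le r$, we have $q_j=Hy_j+\delta_jc\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$, and $q_j=0$ if and only if $j=r$. For $1\le k\le r$, the vectors $y_1,\dots,y_k$ form a basis of $\mathcal K_k$.*

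The result to be strengthened is the following.

**Theorem 2.2** ([7, Theorem 3.1]). *If $\delta_r\ne0$, then $y_r/\delta_r$ solves (1.1). If $\delta_r=0$, then $y_r$ is a certificate of incompatibility, and $\mathcal K_{r-1}$ contains a least-squares solution.*

For $1\le k<r$, we collect the information in the first $k$ triples in the matrix
$$Y_k=\begin{pmatrix}y_1/\|q_1\|&\cdots&y_k/\|q_k\|\end{pmatrix}.$$

We will use one elementary fact. Given $y\ne0$ and $q$, a suitable multiple of a reflection, or of the identity, is a matrix $E$ with
$$E=E^T,\qquad Ey=-q,\qquad\|E\|=\|q\|/\|y\|.\tag{2.1}$$

### 2.1 Approximate certificates

For a parameter $\tau\ge0$, put
$$U(x)=\big(\|Hx+c\|^2+\tau^2\|x\|^2\big)^{1/2},\qquad N(z)=\big(\|Hz\|^2+\tau^2\|z\|^2\big)^{1/2}.$$
We call $(x,z)$ a *$\mu$-pair* if
$$c^Tz>0\qquad\text{and}\qquad U(x)N(z)\le\mu\,c^Tz.$$
For $\tau=\mu=0$, this means that $x$ is a solution or $z$ is a certificate. In general it has the following consequences.

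**Lemma 2.3.** *Let $(x,z)$ be a $\mu$-pair.*

a) *If (1.1) is compatible, then every solution has norm at least $c^Tz/N(z)$, and $\|Hx+c\|\le\mu\|H^\dagger c\|$.*

b) *If (1.1) is incompatible, then $\|Hz\|\le\mu\,c^Tz/\operatorname{dist}(c,\mathcal R(H))$.*

c) *There is a symmetric $E$ with $\|E\|\le2\mu$ such that $(H+E)x+c=0$ or $(H+E)z=0$.*

d) *If $\tau>0$, then $\tau\,c^Tz/N(z)\le\min_{\mathbb R^n}U\le U(x)\le\mu\,c^Tz/N(z)$.*

*Proof.* For every $u$,
$$c^Tz=(Hu+c)^Tz-u^THz.\tag{2.2}$$
If $u$ is a solution, this gives $0<c^Tz\le\|u\|N(z)$, and (a) follows. Part (b) follows from $U(x)\ge\operatorname{dist}(c,\mathcal R(H))$.

For (c), suppose that both $\|Hx+c\|>2\mu\|x\|$ and $\|Hz\|>2\mu\|z\|$. Then (2.2) with $u=x$ gives $\mu c^Tz<\|Hx+c\|\|Hz\|$, a contradiction. So one of the two inequalities fails, and (2.1) applies.

For (d), multiply (2.2) by $\tau$. The Cauchy–Schwarz inequality gives $\tau c^Tz\le U(u)N(z)$. ∎

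## 3 The alternative at every step

The final triple satisfies $Hy_r+\delta_rc=0$. At step $k$, we come as close to this equation as possible by solving
$$\sigma_k=\min\{\|Hy+\delta c\|:\ y\in\mathcal K_k,\ \|y\|=1,\ \delta\in\mathbb R\}.\tag{3.1}$$

**Theorem 3.1.** *Let $1\le k\le r$, let $(y,\delta)$ solve (3.1), and put $q=Hy+\delta c$. Then $(q,y,\delta)$ is a linear combination of the triples with indices $1,\dots,k$. There is a symmetric matrix $E$ with*
$$\|E\|=\sigma_k\le\|H\|\sin\frac{\pi}{2k}\tag{3.2}$$
*for which the following holds.*

a) *If $\delta\ne0$, then $x=y/\delta$ solves $(H+E)x+c=0$.*

b) *If $\delta=0$, then $(H+E)y=0$ and $c^Ty\ne0$, so $y$ certifies that $(H+E)x+c=0$ is incompatible.*

*For $k<r$, we have $\sigma_k=1/\|Y_k\|$. For $k=r$, we have $E=0$, and $(q,y,\delta)$ is a nonzero multiple of $(q_r,y_r,\delta_r)$.*

*Proof.* For $y=\sum_{j=1}^k\gamma_jy_j$,
$$Hy+\delta c=\sum_{j=1}^k\gamma_jq_j+\Big(\delta-\sum_{j=1}^k\gamma_j\delta_j\Big)c.$$
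The vectors $c,q_1,\dots,q_k$ are orthogonal. Hence the optimal $\delta$ is $\sum\gamma_j\delta_j$, and then $c^Tq=0$ and $\|q\|^2=\sum\gamma_j^2\|q_j\|^2$. This proves the first assertion and the last two. Take $E$ from (2.1). Then $(H+E)y+\delta c=0$, which gives (a) and the equation in (b).

If $\delta=0$, then $y$ minimizes $\|Hy\|$ over the unit vectors of $\mathcal K_k$. Therefore
$$y^TH^{j+2}c=\sigma_k^2\,y^TH^jc,\qquad 0\le j<k.$$
Also $y^THc=c^Tq=0$. If $c^Ty$ were zero, induction would give $y\perp\mathcal K_k$, which is impossible. This proves (b).

It remains to bound $\sigma_k$. The cases $H=0$ and $k=1$ are immediate, so assume $\|H\|=1$ and $k\ge2$. Put $\sigma=\sin(\pi/2k)$ and $s=t^2-\sigma^2$, and take the polynomials $A,C,D$ of Lemma A.1 with $\lambda=-\sigma^2$. Setting $\varphi=\pm\pi/2k$ there gives $A(\pm\sigma)=\pm1$ and $C(\pm\sigma)=0$. Consequently,
$$p=(\sigma A-t)/s\qquad\text{and}\qquad\tilde p=\sigma C/s$$
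are real polynomials of degree less than $k$. By (A.1) and (A.2),
$$(1+tp)^2-\sigma^2p^2+s\tilde p^2=\frac{\sigma^2(A^2+C^2-1)}{s}=-\frac{\sigma^2D}{1-\sigma^2}\le0\quad\text{on }[-1,1].$$
By the spectral theorem, the vectors $x=p(H)c$ and $z=\tilde p(H)c$ in $\mathcal K_k$ satisfy
$$\big(\|Hx+c\|^2-\sigma^2\|x\|^2\big)+\big(\|Hz\|^2-\sigma^2\|z\|^2\big)\le0.$$
If $\sigma_k>\sigma$, the first term would be positive, even for $x=0$, and the second would be nonnegative. Hence $\sigma_k\le\sigma$. ∎

The alternative in Theorem 2.2 is thus the case $k=r$.

It is observed in [5] that reciprocals of real polynomials cannot approximate $t$ on $[-1,1]$, because $t$ changes sign. The proof above uses the complex polynomial $p+\mathrm i\tilde p$, which satisfies $|t+1/(p+\mathrm i\tilde p)|\le\sigma$. The use of complex reciprocals to approximate real functions is studied by Levin and Saff [14].

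The next example shows that the triples have to be combined.

**Example 3.2.** Let $H$ be tridiagonal with zero diagonal and off-diagonal entries $1/2$, and let $c=e_1$. With the scaling $q_j=e_{j+1}$, we have $y_{j+1}=2q_j-y_{j-1}$. Thus
$$\|q_k\|/\|y_k\|=\tfrac12\lceil k/2\rceil^{-1/2},\qquad 1\le k<n.$$
The stopping test in [7] measures this ratio. For large $n$, it needs order $\varepsilon^{-2}$ steps to reach $\varepsilon$, whereas (3.2) needs order $\varepsilon^{-1}$.

## 4 Connection to the minimum-residual method

We now obtain a certificate for $H$ itself, together with a bound on the norm of the approximate solution.

### 4.1 A certificate for the minimum-residual iterate

Let $1\le k\le r$ and $\tau\ge0$. We exclude the case $(k,\tau)=(r,0)$, which Theorem 2.2 settles. Then $N$ is a norm on $\mathcal K_k$.

Let $x_k$ minimize $U(x)$ over $\mathcal K_k$, and let $z_k$ maximize $2c^Tz-N(z)^2$ over $\mathcal K_k$. These vectors are characterized by
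$$(Hx_k+c)^THu+\tau^2x_k^Tu=0,\qquad (Hz_k)^THu+\tau^2z_k^Tu=c^Tu,\qquad u\in\mathcal K_k.\tag{4.1}$$
Put $R_k=N(z_k)$. By (4.1),
$$c^Tz_k=R_k^2>0,\qquad R_k=\max_{0\ne z\in\mathcal K_k}c^Tz/N(z).$$
For $\tau=0$, $x_k$ is the MINRES iterate and $-Hz_k$ is a SYMMLQ iterate [21].

Define $\epsilon_r=0$. For $k<r$, define $\epsilon_k=\epsilon_k(\tau)>0$ by
$$\frac1{\epsilon_k(\tau)^2}=\frac{\det(I+\tau^2Y_k^TY_k)-1}{\tau^2},\qquad
\frac1{\epsilon_k(0)^2}=\sum_{j=1}^k\frac{\|y_j\|^2}{\|q_j\|^2}.\tag{4.2}$$
The first expression is a polynomial in $\tau^2$ with positive coefficients, and the second is its constant term. Hence $\epsilon_k$ is continuous and nonincreasing in $\tau$.

**Theorem 4.1.** *With $\mu_k=(\tau^2+\epsilon_k^2)^{1/2}$,*
$$U(x_k)=\mu_kR_k,\qquad\|x_k\|^2+\mu_k^2\|z_k\|^2\le R_k^2.\tag{4.3}$$
*In particular, $(x_k,z_k)$ is a $\mu_k$-pair, and $\mathcal K_k$ contains no $\mu$-pair with $\mu<\mu_k$.*

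*Proof.* First let $\tau>0$. For real $x$ and $z$, the symmetry of $H$ gives
$$\|(H+\mathrm i\tau I)(x+\mathrm i\tau z)+c\|^2=U(x)^2-\tau^2\big(2c^Tz-N(z)^2\big).$$
Thus $d^2=U(x_k)^2-\tau^2R_k^2$ is the squared distance from $c$ to the complex span of $(H+\mathrm i\tau I)\mathcal K_k$. If $k=r$, then $d=0$, because $\mathcal K_r$ is invariant under $H$ and $H+\mathrm i\tau I$ is nonsingular.

For $k<r$, scale the triples so that $\|q_j\|=1$ for $1\le j\le k$. The two families
$$u_j=(Hy_j,\tau y_j)\in\mathbb R^{2n},\qquad w_j=(H+\mathrm i\tau I)y_j\in\mathbb C^n$$
have the same Gram matrix. Let $\Gamma>0$ be its determinant.

Adding $\delta_j(c,0)$ to $u_j$ gives $(q_j,\tau y_j)$. So the Gram determinant of $(c,0),u_1,\dots,u_k$ is $\|c\|^2\det(I+\tau^2Y_k^TY_k)$. Also, $w_j-q_j$ lies in the complex span of $c,q_1,\dots,q_{j-1}$. So the Gram determinant of $c,w_1,\dots,w_k$ is $\|c\|^2$.

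Expressing squared distances as ratios of Gram determinants, we get
$$d^2=\|c\|^2/\Gamma,\qquad U(x_k)^2=d^2\det(I+\tau^2Y_k^TY_k)=d^2(1+\tau^2/\epsilon_k^2).$$
Hence $d=\epsilon_kR_k$, which proves the identity in (4.3). The case $\tau=0$, $k<r$ follows by continuity.

Now regard the quantities as functions of $\tau^2$. By (4.1), the derivatives of $U(x_k)^2$ and $R_k^2$ are $\|x_k\|^2$ and $-\|z_k\|^2$. Differentiating $U(x_k)^2=(\tau^2+\epsilon_k^2)R_k^2$ gives
$$\|x_k\|^2+\mu_k^2\|z_k\|^2=\Big(1+\frac{d(\epsilon_k^2)}{d(\tau^2)}\Big)R_k^2\le R_k^2.$$
The last assertion follows from the extremal properties of $x_k$ and $R_k$. ∎

For $\tau>0$, the proof identifies $x_k+\mathrm i\tau z_k$ as the minimum-residual iterate for $H+\mathrm i\tau I$, which has short recurrences [8]. Enclosures of the kind in Lemma 2.3(d) are classical, in the form of Weyl circles [1] and quadrature bounds [9]. We next determine the worst relative width of ours.

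### 4.2 Rates of convergence

**Theorem 4.2.** *Let $\|H\|\le L$, with $L>0$.*

a) *We have $\epsilon_k\le L/k$. For $\tau>0$,*
$$\epsilon_k\le\frac{\tau}{\sinh(k\operatorname{arsinh}(\tau/L))},\qquad\text{that is,}\qquad\mu_k\le\tau\coth\big(k\operatorname{arsinh}(\tau/L)\big).$$

b) *If $H\succeq0$, then*
$$\epsilon_k\le\frac L{k+1}\tan\frac\pi{2k+2}.$$

c) *If every eigenvalue $t$ satisfies $|t|\le\eta$ or $|t|\ge\ell$, where $0\le\eta<\ell<L$, then*
$$\epsilon_k\le\max\Big\{\eta,\ 2L\Big(\frac{L-\ell}{L+\ell}\Big)^{\lfloor(k-1)/4\rfloor}\Big\}.$$

*Proof.* We may assume $L=1$ and $k<r$. By continuity and monotonicity, it suffices to treat $\tau>0$ in (a) and $\tau=0$ in (b) and (c).

Let $\epsilon$ be the claimed bound, and put $\mu=(\tau^2+\epsilon^2)^{1/2}$ and $s=t^2+\tau^2$. We seek real polynomials $p,\tilde p$ of degree less than $k$ such that
$$\Psi=\mu^2(2\tilde p-s\tilde p^2)-(1+tp)^2-\tau^2p^2$$
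is nonnegative on the spectrum of $H$. Then $x=p(H)c$ and $z=\tilde p(H)c$ give
$$U(x_k)^2\le U(x)^2\le\mu^2\big(2c^Tz-N(z)^2\big)\le\mu^2R_k^2,\tag{4.4}$$
and $\epsilon_k\le\epsilon$ follows from Theorem 4.1.

In (a) and (b), we choose real polynomials $A,C$ of degree at most $k+1$ and define $p,\tilde p$ by
$$t+sp=\epsilon A,\qquad\mu(1-s\tilde p)=\epsilon C.\tag{4.5}$$
Identity (A.2) then gives $s\Psi=\epsilon^2(1-A^2-C^2)$.

For (a), write $\tau=\sinh\gamma$, so that $\epsilon=\tau/\sinh k\gamma$ and $\mu=\epsilon\cosh k\gamma$. Take $A,C,D$ from Lemma A.1 with $\lambda=\tau^2$. Setting $\varphi=\pm\mathrm i\gamma$ gives
$$A(\pm\mathrm i\tau)=\pm\mathrm i\sinh k\gamma,\qquad C(\pm\mathrm i\tau)=\cosh k\gamma.$$
So (4.5) defines polynomials, and $\Psi=\epsilon^2D/(1+\tau^2)\ge0$ on $[-1,1]$.

For (b), put $m=k+1$ and $h=\pi/(2m)$, so that $\epsilon=\mu=(\tan h)/m$. Parametrize $t\in[0,1]$ by $\cos^2\varphi=(1-t)\cos^2h$, with $h\le\varphi\le\pi/2$. The functions
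$$A=-\tan h\,\cot\varphi\,\sin2m\varphi,\qquad C=-\cos2m\varphi$$
are polynomials of degree $m$ in $\cos^2\varphi$, hence in $t$. At $\varphi=h$ we have $t=0$ and $dt/d\varphi=2\tan h$. Therefore
$$A(0)=0,\qquad A'(0)=1/\epsilon,\qquad C(0)=1,\qquad C'(0)=0.$$
So (4.5) again defines polynomials, and
$$t^2\Psi=\epsilon^2(1-\tan^2h\cot^2\varphi)\sin^22m\varphi\ge0.\tag{4.6}$$
By continuity, $\Psi\ge0$ on all of $[0,1]$.

For (c), put $m=\lfloor(k-1)/4\rfloor$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, let
$$g(t)=\mathcal T_m\Big(\frac{1+\ell^2-2t^2}{1-\ell^2}\Big)\Big/\mathcal T_m\Big(\frac{1+\ell^2}{1-\ell^2}\Big).$$
Then $g(0)=1$ and $|g|\le1$ on $[-1,1]$, while $|g|\le2\big((1-\ell)/(1+\ell)\big)^m$ for $\ell\le|t|\le1$. Thus $|tg|\le\epsilon$ on the spectrum. The choice $1+tp=g$, $\tilde p=g^2/\epsilon^2$ gives $\Psi=g^2(1-t^2g^2/\epsilon^2)\ge0$ there. ∎

Part (a) also gives a counterpart, at every step, of the least-squares statement in Theorem 2.2. By Lemma 2.3(d), the vector $z_k$ certifies that
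$$U(x_k)\le\coth\big(k\operatorname{arsinh}(\tau/L)\big)\min_{\mathbb R^n}U.$$
The factor does not depend on how small the minimum is compared with $\|c\|$.

### 4.3 An algorithm based on the triples

For $\tau=0$ and $k<r$, both vectors are given by running sums over $0\le j\le k$:
$$x_k=\frac{\sum_j\delta_jy_j/\|q_j\|^2}{\sum_j\delta_j^2/\|q_j\|^2},\qquad
z_k=\sum_j\frac{c^Ty_j}{\|q_j\|^2}y_j-\Big(\sum_j\frac{\delta_j\,c^Ty_j}{\|q_j\|^2}\Big)x_k.\tag{4.7}$$
The first formula is [7, Theorem 4.1].

To verify the second, write its right-hand side as $z=\sum\gamma_jy_j$, where $\gamma_j=(c^Ty_j-\delta_jc^Tx_k)/\|q_j\|^2$. Then $\sum\gamma_j\delta_j=0$. Since $y_0=0$ and $\delta_0=1$, every $u\in\mathcal K_k$ can be written as $\sum\rho_jy_j$ with $\sum\rho_j\delta_j=0$. Hence
$$(Hz)^THu=\sum\gamma_j\rho_j\|q_j\|^2=c^Tu,$$
which is (4.1).

**Algorithm 4.1.** Given a radius $R>0$ and a tolerance $\varepsilon>0$, repeat for $k=1,2,\dots$:

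1. Generate $(q_k,y_k,\delta_k)$. If $q_k=0$, stop and apply Theorem 2.2.
2. Update the sums in (4.2) and (4.7), and put $R_k=(c^Tz_k)^{1/2}$.
3. If $R_k>R$, return $z_k$. It certifies that no solution has norm at most $R$.
4. If $\epsilon_kR_k\le\varepsilon$, return $x_k$. It satisfies $\|x_k\|\le R$ and $\|Hx_k+c\|\le\varepsilon$.

The algorithm stores a fixed number of vectors and needs no spectral information. For $H\neq0$, it stops within $\lceil\|H\|R/\varepsilon\rceil$ steps, whether or not (1.1) is compatible.

## 5 Optimality of the bounds

We first exhibit systems for which the bounds are attained.

**Proposition 5.1.** *For each $k\ge1$, there is a system with $n=r=k+1$ and $\|H\|=L=1$ that gives equality in (3.2), in $\epsilon_k(0)\le1/k$, and in the bound of Theorem 4.2(a) for every $\tau>0$. There is also such a system with $H\succeq0$ that instead gives equality in Theorem 4.2(b) for $\tau=0$.*

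*Proof.* In case (a), take $t_j=-\cos(j\pi/k)$ for $j=0,\dots,k$. In case (b), let $t_j$ correspond to $\varphi=(j+1)h$.

In both cases, one of $A,C$ vanishes at all these points, the other alternates between $1$ and $-1$, and $\Psi(t_j)=0$. This follows from Lemma A.1 in case (a) and from (4.6) in case (b). For the point $t_0=0$ in case (b), note that (4.6) has a triple zero there.

Let $H=\operatorname{diag}(t_0,\dots,t_k)$ and $c_j=\prod_{l\ne j}|t_j-t_l|^{-1/2}$. Then $r=k+1$. The divided difference of order $k$ of a polynomial $u$ of degree less than $k$ vanishes, so
$$\sum_j(-1)^jc_j^2u(t_j)=0.$$
Thus $A(H)c$ and $C(H)c$ are orthogonal to $\mathcal K_k$. By (4.5) and (4.1), $x_k=p(H)c$ and $z_k=\tilde p(H)c$. Since $\Psi(H)=0$, equality holds throughout (4.4). In case (a), the system does not depend on $\tau$, and $\epsilon_k(0)=1/k$ follows by continuity.

For that system, (4.2) now gives $\det(I+\sinh^2\gamma\,Y_k^TY_k)=\cosh^2k\gamma$ for all $\gamma>0$. Analytic continuation to $\gamma=\mathrm i\varphi$ yields
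$$\det(I-\sin^2\varphi\,Y_k^TY_k)=\cos^2k\varphi.$$
The first positive zero is $\varphi=\pi/2k$. Hence $\sigma_k=1/\|Y_k\|=\sin(\pi/2k)$. ∎

The adversary argument of [4, 18] extends this to methods that are not confined to Krylov subspaces.

**Theorem 5.2.** *Let $n\ge2k+2$ and $\tau\ge0$. Suppose that a deterministic method receives $c$, accesses $H$ through at most $k-1$ products, and returns vectors $x$ and $z$. Then there is a symmetric $H$ with $\|H\|=1$ for which*
$$\|Hx+\delta c\|\ge\|x\|\sin\frac\pi{2k}\quad\text{for all }\delta,\qquad U(x)N(z)\ge\mu\,c^Tz.$$
*Here $\mu=\tau\coth(k\operatorname{arsinh}\tau)$, read as $1/k$ for $\tau=0$. For $\tau=0$, there is also an $H\succeq0$ with $\|H\|=1$ for which the second inequality holds with $\mu=\tan(\pi/(2k+2))/(k+1)$.*

*Proof.* Let $T$ be the tridiagonal form, in its orthonormal Lanczos basis, of the relevant matrix in Proposition 5.1. We construct $V=(v_0,\dots,v_k)$ with orthonormal columns and $v_0=c/\|c\|$, and set
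$$H=I+V(T-I)V^T.$$

We may assume that exactly $k-1$ products are requested. When the $j$th vector $u_j$ is presented, choose $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and $u_1,\dots,u_j$. After the method stops, choose $v_k$ orthogonal to all previous vectors and to $x,z$. The dimension permits these choices. Since $T$ is tridiagonal and $u_j\perp v_j,\dots,v_k$, the product $Hu_j$ depends only on $u_j$ and $v_0,\dots,v_j$. It can therefore be supplied when requested.

Now $x=x'+x''$, where $x'\in\mathcal K_k$, $V^Tx''=0$ and $Hx''=x''$. The vector $z$ decomposes in the same way. Since $\sigma_k\le1$,
$$\|Hx+\delta c\|^2=\|Hx'+\delta c\|^2+\|x''\|^2\ge\sigma_k^2\|x\|^2.$$
Similarly, $U(x)\ge U(x')\ge\mu_kR_k$ and $c^Tz=c^Tz'\le R_kN(z')\le R_kN(z)$. Proposition 5.1 gives the values of $\sigma_k$ and $\mu_k$. ∎

When $L$ is known, the vectors $p(H)c$ and $\tilde p(H)c$ in (4.4) form a $\mu$-pair and cost $k-1$ products. For $\tau=0$ in case (a), take the limits of the polynomials. The values of $\mu$ in Theorem 5.2 are therefore the exact minimax values.

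Next consider the backward error problem of [5] for nonsingular $H$. If $\delta=0$ in Theorem 3.1, large multiples of $y$ have backward error arbitrarily close to $\sigma_k/\|H\|$. So $k$ products suffice whenever $\sin(\pi/2k)<\varepsilon$. For odd $k$, the first matrix in Theorem 5.2 is nonsingular. Hence, in sufficiently large dimension, the deterministic complexity is $\pi/(2\varepsilon)+O(1)$.

## 6 The alternative in finite precision

We use the standard Lanczos process without reorthogonalization. Assume that $v_0=c/\|c\|,v_1,\dots,v_k$ are unit vectors and that, for some $\xi>0$ and $0\le j<k$,
$$Hv_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1}+f_j,\qquad\|f_j\|\le\xi,\qquad b_j|v_j^Tv_{j+1}|\le\xi.\tag{6.1}$$
Here $b_{-1}=0$, $b_0,\dots,b_{k-2}>0$ and $b_{k-1}\ge0$. The vectors may be linearly dependent, and $k$ may exceed $n$.

Put $V=(v_0,\dots,v_k)$. Let $T$ be symmetric and tridiagonal, with diagonal $a_0,\dots,a_{k-1},0$ and off-diagonal $b_0,\dots,b_{k-1}$. Let $\hat c=(\|c\|,0,\dots,0)^T$. Denote by $\hat x,\hat z,\hat R,\hat\epsilon,\hat\mu$ the step-$k$ quantities of Section 4.1 for $(T,\hat c)$. We assume that the returned vectors satisfy
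$$\|x-V\hat x\|\le\frac{k\xi}{2\|H\|}\|\hat x\|,\qquad\|z-V\hat z\|\le\frac{k\xi}{2\|H\|}\|\hat z\|.\tag{6.2}$$

With machine precision $\epsilon_M$ and $kn^{3/2}\epsilon_M$ small, Paige's analysis [19] gives (6.1) with $\xi=O(n^{3/2}\epsilon_M\|H\|)$, after the computed vectors are rescaled to unit length. The vectors $\hat x,\hat z$ solve two pentadiagonal systems. They can be found to working accuracy by $O(k)$ scalar operations in higher precision. Ordinary summation then gives (6.2) with $\xi=O((n^{3/2}+k^{1/2})\epsilon_M\|H\|)$. Regenerating the $v_j$ in a second pass keeps the storage at $O(n+k)$.

**Theorem 6.1.** *Assume (6.1), (6.2) and $12k\xi\le\tau\le\|H\|$. Then $(x,z)$ is a $\mu$-pair for the original data $(H,c)$, with*
$$\mu=(\tau^2+\hat\epsilon^2)^{1/2}+20k\xi.$$
*Moreover, $\hat\epsilon$ is the exact value of $\epsilon_k$ for a symmetric system whose eigenvalues all lie within $20k^2\xi$ of the spectrum of $H$.*

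*Proof.* Let $\mathcal X=\mathcal K_k(\hat c,T)$, which is the space of vectors in $\mathbb R^{k+1}$ with last entry zero. Write $V^TV=I+B+B^T$ with $B$ strictly upper triangular. Then $B\hat c=0$ and $B\mathcal X\subseteq\mathcal X$. By Lemma A.2, on $\mathcal X$,
$$HV=VT+F,\qquad BT=TB+\Delta,\qquad\|F\|\le k\xi,\quad\|\Delta\|\le2k\xi.$$
The matrix $B$ need not be small, but the conditions (4.1) will cancel its contribution. Put $\omega=k\xi/\hat\mu\le1/12$. Theorem 4.1 gives $\|\hat x\|\le\hat R$ and $k\xi\|\hat z\|\le\omega\hat R$.

First consider $x$. Let $\hat g=T\hat x+\hat c$. Since $B\hat g=TB\hat x+\Delta\hat x$,
$$\|V\hat g\|^2+\tau^2\|V\hat x\|^2=\hat\mu^2\hat R^2+2\big(\hat g^TTB\hat x+\tau^2\hat x^TB\hat x\big)+2\hat g^T\Delta\hat x.$$
The expression in parentheses vanishes by (4.1) with $u=B\hat x$. As $\|\hat g\|\le\hat\mu\hat R$, the right-hand side is at most $(1+2\omega)^2\hat\mu^2\hat R^2$. We also have $HV\hat x+c=V\hat g+F\hat x$, and $N(u)\le2\|H\|\|u\|$ for all $u$. With (6.2), this gives
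$$U(x)\le(1+4\omega)\hat\mu\hat R.\tag{6.3}$$

Next consider $z$. Put $\nu=(\|VT\hat z\|^2+\tau^2\|V\hat z\|^2)^{1/2}$. Using (4.1) with $u=B\hat z$, and $c=V\hat c$, we obtain
$$\nu^2=\hat R^2+2\hat c^TB\hat z+2(T\hat z)^T\Delta\hat z,\qquad c^TV\hat z=\hat R^2+\hat c^TB\hat z.$$
Eliminating $\hat c^TB\hat z$ and using $\|T\hat z\|\le\hat R$ gives
$$2c^TV\hat z\ge\nu^2+(1-4\omega)\hat R^2.$$

To pass from $V\hat z$ to $z$, let $a=(a_0^2+b_0^2)^{1/2}$. By (6.1), $a^2-2a\xi\le(\|H\|+\xi)^2$, so $a\le\|H\|+3\xi\le\frac54\|H\|$. Testing the maximum that defines $\hat R$ with the vector $\hat c$ gives
$$\hat R\ge\frac{\|c\|}{(a^2+\tau^2)^{1/2}}\ge\frac{\|c\|}{2\|H\|}.$$
Hence (6.2) implies $|c^T(z-V\hat z)|\le\omega\hat R^2$. With $\zeta=1-6\omega\ge1/2$, we conclude that
$$2c^Tz\ge\nu^2+\zeta\hat R^2,\qquad N(z)\le\nu+\|F\hat z\|+N(z-V\hat z)\le\nu+2\omega\hat R.$$
Therefore
$$2c^Tz-2\zeta\hat RN(z)\ge(\nu-\zeta\hat R)^2+2\omega\zeta\hat R^2>0.$$
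In particular $c^Tz>0$, and (6.3) gives
$$U(x)N(z)\le\frac{1+4\omega}{1-6\omega}\,\hat\mu\,c^Tz\le(\hat\mu+20k\xi)\,c^Tz.$$

Finally, take $\tilde H$ and $\Phi$ from Lemma A.3. The isometry $\Phi$ maps $\mathcal X$ onto $\mathcal K_k(\Phi\hat c,\tilde H)$ and preserves both optimization problems of Section 4.1. So $(\tilde H,\Phi\hat c)$ has $\epsilon_k=\hat\epsilon$, and its eigenvalues are located as claimed. ∎

**Corollary 6.2.** *Assume (6.1) and (6.2), with $\tau=12k\xi\le\|H\|$.*

a) *The computed vectors form a $\mu$-pair with $\mu=\|H\|/k+52k\xi$.*

b) *Let $\kappa=\|H\|\|H^\dagger\|$. If $60k^2\xi\kappa\le\|H\|$, they form a $\mu$-pair with*
$$\mu=3\|H\|\exp\big(-\lfloor(k-1)/4\rfloor/\kappa\big)+52k^2\xi.$$

*Proof.* The value of $\mu$ in Theorem 6.1 is at most $\hat\epsilon+32k\xi$. For (a), apply Theorem 4.2(a) with $L=\|H\|+20k^2\xi$. For (b), apply Theorem 4.2(c) with
$$\eta=20k^2\xi,\qquad\ell=\frac{2\|H\|}{3\kappa},\qquad L=\frac{4\|H\|}3,$$
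and use $(L-\ell)/(L+\ell)\le e^{-2\ell/L}=e^{-1/\kappa}$. ∎

Under the condition in (b), $O(\kappa\log(\|H\|/\xi))$ steps thus give $\mu=O(k^2\xi)$. By Lemma 2.3(c), one of the computed vectors is then an exact solution or an exact certificate of incompatibility for a symmetric matrix within $O(k^2\xi)$ of $H$.

## 7 Summary and conclusion

The alternative of Forsgren and Odland holds at every step $k$, up to a symmetric perturbation whose exact worst-case norm is $\|H\|\sin(\pi/2k)$. For the unperturbed system, the triples give an approximate solution and a certificate with the exact worst-case constant $\|H\|/k$. Sharp constants were also found for semidefinite and regularized problems. The regularized result survives loss of orthogonality.

The lower bounds are proved for deterministic methods only. The finite-precision theorem concerns the implementation in Section 6, and does not cover the one-pass sums (4.7). We do not claim that the powers of $k$ in the rounding terms are optimal.

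## A Appendix

### A.1 A family of polynomials

For $\lambda=0$, the polynomials below correspond to the stability polynomials of Kinnmark and Gray [13] for the imaginary axis. We need both signs of $\lambda$.

**Lemma A.1.** *Let $k\ge1$, $\lambda>-1$, $t=\sin\varphi$ and $\chi=\cos\varphi/\sqrt{1+\lambda}$. Define*
$$(A,C,D)=\begin{cases}(\chi\sin k\varphi,\ \cos k\varphi,\ \sin^2k\varphi),&k\text{ even},\\(\sin k\varphi,\ \chi\cos k\varphi,\ \cos^2k\varphi),&k\text{ odd}.\end{cases}$$
*These are real polynomials in $t$, and the formulas hold for all complex $\varphi$. The degrees of $A$ and $C$ are at most $k+1$, $D\ge0$ on $[-1,1]$, and*
$$1-A^2-C^2=\frac{t^2+\lambda}{1+\lambda}\,D.\tag{A.1}$$
*At the points $-\cos(j\pi/k)$, $j=0,\dots,k$, the polynomial $D$ and one of $A,C$ vanish, while the other alternates between $1$ and $-1$.*

*Proof.* For even $k$, the functions $\cos k\varphi$ and $\sin k\varphi/\cos\varphi$ are polynomials in $\sin\varphi$ of degrees $k$ and $k-1$. For odd $k$, the same holds for $\sin k\varphi$ and $\cos k\varphi/\cos\varphi$. In both cases $1-A^2-C^2=(1-\chi^2)D$, which is (A.1). For the last assertion, set $\varphi=j\pi/k-\pi/2$. ∎

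We use this lemma together with the following identity, which holds for any $p$ by expansion:
$$s\big((1+tp)^2+\lambda p^2\big)=\lambda+(t+sp)^2,\qquad s=t^2+\lambda.\tag{A.2}$$

### A.2 Properties of the computed Lanczos vectors

The first lemma is due to Paige [19], and the second is Chen's construction [2, Section 5]. We include proofs to fix the constants under (6.1). The notation is that of Section 6, with indices starting at zero.

**Lemma A.2.** *There are matrices $F,\Delta$ with $\|F\|\le k\xi$ and $\|\Delta\|\le2k\xi$ such that $HV=VT+F$ and $BT=TB+\Delta$ on $\mathcal X$.*

*Proof.* Take $F=(f_0,\dots,f_{k-1},0)$, and let $\Delta$ be $BT-TB$ with its last column replaced by zero. The matrix $BT-TB$ is upper triangular. For $j<k$,
$$\Delta_{jj}=b_jv_j^Tv_{j+1}-b_{j-1}v_{j-1}^Tv_j.$$
For $l<j<k$, the symmetry of $H$ gives
$$\Delta_{lj}=(V^TVT-TV^TV)_{lj}=f_l^Tv_j-v_l^Tf_j.$$
Each of these entries has modulus at most $2\xi$. The bounds follow by taking Frobenius norms. ∎

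**Lemma A.3.** *There are a symmetric matrix $\tilde H$ and a matrix $\Phi$ with orthonormal columns such that $\tilde H\Phi=\Phi T$ on $\mathcal X$ and $\|\tilde H-I_{k+1}\otimes H\|\le20k^2\xi$.*

*Proof.* Put $G=(I+B)^{-1}$, $S=I-G$ and $W=VG$. Then
$$W^TW=G+G^T-G^TG=I-S^TS.$$
Hence $\|S\|\le1$, $\|W\|\le1$ and $\|G\|\le2$. The matrix $S$ is strictly upper triangular, so $S^{k+1}=0$, and $S^k=0$ on $\mathcal X$. Let $\Phi$ have the block rows $WS^j$, $j=0,\dots,k$. A telescoping sum gives $\Phi^T\Phi=I$.

Both $G$ and $S$ preserve $\mathcal X$. On $\mathcal X$, Lemma A.2 gives $TG=GT+G\Delta G$, and therefore
$$TS=ST-G\Delta G,\qquad HW=WT+(W\Delta+F)G.$$
For a unit vector $u\in\mathcal X$, it follows that
$$(HWS^j-WS^jT)u=(W\Delta+F)GS^ju-\sum_{l<j}WS^{j-1-l}G\Delta GS^lu.$$
Stack these vectors over $j$. The first terms have total norm at most $6k^{3/2}\xi$. For each fixed $l<k$, the terms in the sum are distinct blocks of $\Phi G\Delta GS^lu$, so they have total norm at most $8k\xi$. Thus the matrix $M$ formed by the first $k$ columns of $(I\otimes H)\Phi-\Phi T$ satisfies $\|M\|\le14k^2\xi$.

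Let $\Phi_0$ consist of the first $k$ columns of $\Phi$. Since $\Phi_0^TM$ is symmetric, so is
$$E=M\Phi_0^T+\Phi_0M^T(I-\Phi_0\Phi_0^T).$$
Also $E\Phi_0=M$ and $\|E\|\le\sqrt2\|M\|\le20k^2\xi$. Take $\tilde H=I\otimes H-E$. ∎
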